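\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Efficient Solutions in Piecewise Linear Vector Optimization with an Arbitrary Ordering Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We extend the Arrow--Barankin--Blackwell theorem on generalized polyhedral convex sets to arbitrary convex ordering cones and to a class of nonconvex piecewise linear objectives, which we call unimodal. The class contains all linear mappings and all cone-convex piecewise linear mappings. The cone need not be polyhedral, closed, pointed or solid. The efficient solution set is shown to be a finite union of generalized polyhedral convex sets. When nonempty, it is a retract of the constraint set, so it is contractible and connected by line segments. For closed cones, the unimodal objectives are exactly those for which these conclusions survive the addition of linear constraints and of one linear criterion.
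\end{quote}

\section{Introduction}

The Arrow--Barankin--Blackwell (ABB) theorem \cite{ABB,Luc89} says that the efficient solutions of a finite-dimensional linear multiobjective problem fill out finitely many faces of the feasible polyhedron, and that any two of them are joined by a polygonal path of efficient solutions. Luan \cite[Theorems~3.2--3.4]{Luan19} carried the theorem over to continuous linear objectives on generalized polyhedral convex sets in locally convex spaces, the ordering cone $K$ being polyhedral. Building on Zheng and Yang \cite{ZY08} and Yang and Yen \cite{YY}, he then treated $K$-convex piecewise linear objectives \cite[Theorem~1]{Luan18}, again for polyhedral $K$. For a general piecewise linear objective one only gets a finite union of semi-closed polyhedra \cite{Luan18,YY,ZY21}, which need be neither closed nor connected.

\medskip
For nonpolyhedral cones with nonempty interior, structure theorems for \emph{weakly} efficient solutions are given in \cite{LY,ZY08,ZY21}. Efficient solutions were studied by Zheng \cite{Zheng09} and by He and Kong \cite{HK} for set-valued objectives between Banach spaces whose graphs are finite unions of polyhedra. A single-valued objective has such a graph only if its target space is finite-dimensional \cite[Proposition~3.1]{ZY21}. In work on weak sharp minima, Hu, Yang and Zheng \cite{HYZ} showed, under an additional assumption, that a piecewise linear multiobjective problem with a general vector order is equivalent to one with the componentwise order.

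\medskip
Contractibility of efficient sets goes back to Peleg \cite{Peleg} and Luc \cite{Luc85} in the convex case. For semistrictly quasiconvex criteria it was obtained by Benoist \cite{Benoist} and by Huy and Yen \cite{HY} under compactness-type hypotheses; without such hypotheses even connectedness can fail \cite{HHPY}. Recently, Hieu \cite{Hieu} proved that convex polynomial problems have connected weakly efficient solution sets, with no boundedness assumption.

\medskip
This paper strengthens the structure and connectedness theorems of \cite{Luan19} and \cite[Theorem~1]{Luan18} in three respects. The ordering cone may be any convex cone in any real vector space. Convexity of the objective is replaced by a weaker condition on line segments, called unimodality. Connectedness is improved to the existence of a continuous retraction that sends each inefficient feasible point to an efficient point dominating it. We also prove a converse, which shows that for closed cones unimodality is the exact condition for a stable form of the ABB theorem. In this generality, weighting the objective may yield no solution at all (Example~\ref{ex:weights}), so the scalarization method of \cite{Luan19} is not available. We use instead a finite test set of directions and cyclic exact line search. Both devices are classical in scalar optimization (see Graver \cite{Graver} and Zangwill \cite{Zangwill}). The work lies in proving that the search converges and that its limit depends continuously on the starting point.

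\medskip
Section~2 introduces unimodal mappings and proves the continuity of the exact line search. Section~3 contains the theorems on the solution sets. The converse is proved in Section~4.

\section{Properties of Unimodal Piecewise Linear Mappings}

We begin with a finite decomposition of the constraint set. We then define unimodality, compare it with convexity, and study descent in a fixed direction.

\subsection{Cells and directional derivatives}

Throughout, $X$ is a real locally convex Hausdorff space with dual $X^*$, and $Y$ is a real vector space. Finite-dimensional subspaces of $Y$ carry their usual topology. No other topology on $Y$ is needed, except to define weak efficiency.

\begin{definition}[see {\cite[p.~133]{BS}}]
A \emph{generalized polyhedral convex set} in $X$ is a set
\begin{equation}\label{eq:D}
D=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\},
\end{equation}
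where $L$ is a closed affine subspace, $x_i^*\in X^*$ and $\alpha_i\in\R$. It is a \emph{polyhedral convex set} if one can take $L=X$.
\end{definition}

\begin{definition}[cf.\ \cite{Luan18,ZY08}]
A mapping $f:D\to Y$ is \emph{piecewise linear} if there are polyhedral convex sets $P_1,\dots,P_k$ covering $D$, linear mappings $T_j:X\to Y$ and vectors $b_j\in Y$ such that $f(x)=T_jx+b_j$ for $x\in D\cap P_j$.
\end{definition}

From now on, $D$ is a nonempty set of the form \eqref{eq:D}, $L_0:=L-L$, and $f:D\to Y$ is piecewise linear. Each segment or half-line in $D$ splits into finitely many closed intervals, each lying in some $P_j$.

Write all the inequalities defining $D,P_1,\dots,P_k$ as $a_i(x)\le0$, where $a_1,\dots,a_N$ are continuous affine functions. Let $a_i'$ be the linear part of $a_i$, and put $a=(a_1,\dots,a_N)$. The \emph{cell} of $x\in L$ is the set of $z\in L$ such that $a_i(z)$ and $a_i(x)$ have the same sign ($-$, $0$ or $+$) for every $i$. There are finitely many cells, and each is contained in $D$ or disjoint from $D$.

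\begin{lemma}\label{lem:cells}
\begin{description}
\item{\rm(a)} The closure of the cell $\sigma$ of a point $x\in D$ is the generalized polyhedral convex set
\begin{equation}\label{eq:closure}
\bar\sigma=\{z\in L\mid a_i(z)=0\text{ if }a_i(x)=0,\quad a_i(x)a_i(z)\ge0\text{ otherwise}\},
\end{equation}
and $\bar\sigma\subset D\cap P_j$ for some $j$.
\item{\rm(b)} Call $d\in L_0$ \emph{feasible} at $x\in D$ if $x+td\in D$ for all small $t>0$. In that case there is $f'(x;d)\in\{T_1d,\dots,T_kd\}$ with $f(x+td)=f(x)+tf'(x;d)$ for all small $t\ge0$. Feasibility and the vector $f'(x;d)$ depend only on $d$ and on the cell of $x$.
\item{\rm(c)} If $Z\subset L$ is a finite-dimensional affine subspace, then $f$ is a Lipschitz mapping from $D\cap Z$ into a finite-dimensional subspace of $Y$.
\end{description}
\end{lemma}

\begin{proof}
(a) The right-hand side of \eqref{eq:closure} is closed and contains $\sigma$, and each of its points $z$ satisfies $(1-t)x+tz\in\sigma$ for $0\le t<1$. This proves \eqref{eq:closure}. Every inequality $a_i\le0$ valid at $x$ is valid on $\bar\sigma$, so any $j$ with $x\in P_j$ will do.

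(b) For small $t>0$, the sign of $a_i(x+td)$ is that of $a_i(x)$ if $a_i(x)\ne0$, and that of $a_i'(d)$ otherwise. Hence these points $x+td$ lie in one cell $\tau$, determined by $d$ and the cell of $x$, and $x\in\bar\tau$. The direction is feasible exactly when $\tau\subset D$. Then $\bar\tau\subset P_j$ for some $j$, and $f'(x;d)=T_jd$.

(c) The sets $T_j(Z)+b_j$ span a finite-dimensional space. Splitting segments into pieces lying in the $P_j$, we see that a common Lipschitz constant of the $k$ affine mappings on $Z$ is one for $f$.
\end{proof}

\subsection{Unimodality with respect to a cone}

A \emph{convex cone} is a set $C\subset Y$, possibly empty, with $C+C\subset C$ and $tC\subset C$ for $t>0$. We call it \emph{strict} if $0\notin C$. The letter $K$ always denotes a convex cone containing $0$, and $\ell(K):=K\cap(-K)$. One has
\begin{equation}\label{eq:absorb}
(K\setminus\ell(K))+K\subset K\setminus\ell(K),
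\end{equation}
because $v,w\in K$ and $-(v+w)\in K$ imply $-v=w-(v+w)\in K$. In particular, $K\setminus\ell(K)$ is a strict convex cone. Recall that $f$ is \emph{$K$-convex} if
\[
(1-t)f(x)+tf(z)-f((1-t)x+tz)\in K\qquad(x,z\in D,\ t\in[0,1]).
\]
A linear mapping is $K$-convex for every $K$.

\begin{definition}
Let $C$ be a convex cone. We say that $f$ is \emph{$C$-unimodal} if, for all distinct $x,z\in D$ and all $y\in[x,z)$,
\begin{equation}\label{eq:U}
f(y)-f(z)\in C\quad\Longrightarrow\quad -f'(x;z-x)\in C.
\end{equation}
\end{definition}

In words, if some point of a directed segment is improved by a later one, then $f$ already improves at the start of the segment. The case $y=x$ is a form of pseudoconvexity with respect to $C$.

\begin{proposition}\label{prop:classes}
\begin{description}
\item{\rm(a)} If $f$ is $K$-convex, then it is $C$-unimodal for every convex cone $C$ with $C+K\subset C$, in particular for $C=K$.
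\item{\rm(b)} If $f$ is $K$-unimodal, then it is $(K\setminus\ell(K))$-unimodal.
\item{\rm(c)} If $f_i:D\to Y_i$ is piecewise linear and $C_i$-unimodal for $i=1,\dots,q$, then $(f_1,\dots,f_q)$ is piecewise linear and $(C_1\times\dots\times C_q)$-unimodal.
\item{\rm(d)} Let $Y=\R$ and let $f$ be semistrictly quasiconvex, that is, $f(y)<\max\{f(x),f(z)\}$ whenever $y\in(x,z)$ and $f(x)\ne f(z)$. Then $f$ is $\R_+$-unimodal.
\end{description}
\end{proposition}

\begin{proof}
Given $x,y,z$ as in the definition, put $x_t=x+t(z-x)$ and $g(t)=f(x_t)$, and write $y=x_s$ with $s\in[0,1)$.

(a) The vectors $\kappa(t):=(1-t)g(0)+tg(1)-g(t)$ lie in $K$. For small $t>0$,
\[
-f'(x;z-x)=\frac{g(0)-g(t)}{t}=\frac{g(s)-g(1)}{1-s}+\frac{\kappa(s)}{1-s}+\frac{\kappa(t)}{t}.
\]
If $g(s)-g(1)\in C$, the right-hand side lies in $C+K\subset C$.

(b) Let $g(s)-g(1)\in K\setminus\ell(K)$ and $v=f'(x;z-x)$. Then $-v\in K$, and we must exclude $v\in K$. Suppose $v\in K$. Given $t\in(0,1]$, choose $\varepsilon\in(0,t]$ with $g(\varepsilon)-g(0)=\varepsilon v$. Apply $K$-unimodality to $(x_t,x_\varepsilon,x)$ in place of $(x,y,z)$. It shows that the left derivative of $g$ at $t$ belongs to $K$. Thus all slopes of $g$ belong to $K$, and $g(1)-g(s)\in K$. This contradicts $g(s)-g(1)\notin\ell(K)$.

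(c) Intersect the pieces of the $f_i$ and apply \eqref{eq:U} in each component.

(d) Suppose $f'(x;z-x)>0$. It suffices to show that $g$ is strictly increasing, for then the premise of \eqref{eq:U} fails. Otherwise, let $t_0\in(0,1)$ be the first point at which the right derivative of $g$ is nonpositive. For small $\varepsilon>0$ we get $g(0)<g(t_0+\varepsilon)\le g(t_0)$, contrary to semistrict quasiconvexity.
\end{proof}

\textit{Does every unimodal mapping order the feasible points in the same way as some cone-convex mapping?} The next example shows that it does not.

\begin{example}\label{ex:nonconvex}
Let $D=\R^2$, $K=\R^3_+$, and
\[
f(x)=\big(x_1,\ x_2,\ \max\{0,-h(x)\}\big),\qquad h(x)=x_1+x_2+\max\{x_1,x_2\}.
\]
Suppose that $y\in[x,z)$ and $f(y)-f(z)\in K$. Then $x-z\in\R^2_+\setminus\{0\}$, so $h$ decreases strictly from $x$ to $z$. If $h(z)<0$, then $f_3(z)>f_3(y)$, which is excluded. Hence $f_3=0$ on $[x,z]$ and $-f'(x;z-x)=(x-z,0)\in K$. So $f$ is $K$-unimodal.

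The set $\{x\mid f(1,1)-f(x)\in K\setminus\{0\}\}$ of points dominating $(1,1)$ contains $(1,-2)$ and $(-2,1)$, but not their midpoint. For a cone-convex mapping, whatever the cone, the points dominating a given point form a convex set by \eqref{eq:absorb}.
\end{example}

\subsection{Exact line search}

In this subsection $C$ is a strict convex cone and $f$ is $C$-unimodal. We call $d\in L_0$ a \emph{descent direction} at $x\in D$ if it is feasible at $x$ and $-f'(x;d)\in C$. Such a direction is nonzero. For $x\in D$ and $d\in L_0$, put
\begin{align*}
I_d(x)&=\{s\ge0\mid x+sd\in D\text{ and $d$ is a descent direction at }x+sd\},\\
B_d&={\rm conv}\big(\{-T_1d,\dots,-T_kd\}\cap C\big).
\end{align*}
The set $B_d$ is a polytope contained in $C$. It is what allows us to pass to limits when $C$ is not closed.

\begin{lemma}\label{lem:line}
There is $\theta_d(x)\in[0,\infty]$, depending only on $d$ and $a(x)$, such that $I_d(x)=[0,\theta_d(x))$. For every real $s$ with $0<s\le\theta_d(x)$,
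\begin{equation}\label{eq:step}
x+sd\in D\quad\text{and}\quad f(x)-f(x+sd)\in sB_d.
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in I_d(x)$. For small $\varepsilon>0$, the segment from $y=x+sd$ to $z=x+(s+\varepsilon)d$ lies in $D$, the mapping $f$ is affine on it, and $f(y)-f(z)\in C$. Hence $[s,s+\varepsilon)\subset I_d(x)$. For $0\le s'\le s$, condition \eqref{eq:U} applied to $(x+s'd,y,z)$ gives $s'\in I_d(x)$. So $I_d(x)$ has the stated form. The cell of $x+sd$ is determined by $a(x)$, $s$ and $d$. By Lemma~\ref{lem:cells}(b), $I_d(x)$ is therefore determined by $a(x)$ and $d$.

The first part of \eqref{eq:step} holds because $D$ is closed. The vector $(f(x)-f(x+sd))/s$ is a convex combination of the negatives of the slopes of $t\mapsto f(x+td)$ on $[0,s]$, and each of these lies in $B_d$.
\end{proof}

\begin{proposition}\label{prop:cont}
For every $d\in L_0$, the function $\theta_d:D\to[0,\infty]$ is continuous.
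\end{proposition}

\begin{proof}
Fix $x\in D$ and let $J=\{i\mid a_i'(d)\ne0\}$. Call $s>0$ \emph{regular} if $a_i(x+sd)\ne0$ for all $i\in J$. All but finitely many $s>0$ are regular. Fix a regular $s$ and put $y=x+sd$. There is a neighborhood $U$ of $x$ in $D$ such that, for $x'\in U$ and $y'=x'+sd$, the number $a_i(y')$ has the sign of $a_i(y)$ whenever $a_i(y)\ne0$. We claim that
\begin{equation}\label{eq:local}
s<\theta_d(x)\iff s<\theta_d(x')\qquad(x'\in U).
\end{equation}

Consider an inequality $a_i\le0$ from the description of $D$. If $i\notin J$, it holds at both $y$ and $y'$, since $a_i(y)=a_i(x)$ and $a_i(y')=a_i(x')$. If $i\in J$, then $a_i(y)$ and $a_i(y')$ have the same sign. Hence $y\in D$ if and only if $y'\in D$. If neither point is in $D$, both sides of \eqref{eq:local} are false.

Suppose both points are in $D$, and let $\sigma,\sigma'$ be their cells. By \eqref{eq:closure} and the choice of $U$, we have $\sigma\subset\overline{\sigma'}$. So both cells lie in one set $D\cap P_j$. If $a_i$ vanishes at $y$ or at $y'$, then $i\notin J$. Therefore $y+td\in\sigma$ and $y'+td\in\sigma'$ for small $t>0$. Thus $d$ is feasible at both points and $f'(y;d)=T_jd=f'(y';d)$, which proves \eqref{eq:local}.

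Taking regular numbers $s<\theta_d(x)$ in \eqref{eq:local} gives lower semicontinuity at $x$. Taking regular numbers $s>\theta_d(x)$ gives upper semicontinuity.
\end{proof}

\section{Efficient Solutions}

Consider the problem
\[
{\rm(VP)}\qquad {\rm min}_K\{f(x)\mid x\in D\}.
\]
For a strict convex cone $C\subset Y$, let
\[
E(C)=\{u\in D\mid f(u)-f(x)\notin C\ \text{ for all }x\in D\}.
\]
The \emph{efficient solution set} of (VP) is $E=E(K\setminus\ell(K))$. If $Y$ is a topological vector space and $K\ne Y$, then ${\rm int}K$ is a strict convex cone with ${\rm int}K+K\subset{\rm int}K$, and the \emph{weakly efficient solution set} is $E^w=E({\rm int}K)$. We treat both sets at once by working with $E(C)$. The first step is to show that finitely many directions suffice to test efficiency.

\begin{proposition}\label{prop:test}
Let $C$ be a strict convex cone and let $f$ be $C$-unimodal. Then $E(C)$ is the set of points of $D$ that have no descent direction, and it is a union of cells. There are $m\ge0$ vectors $d_1,\dots,d_m\in L_0$, each a descent direction at some point, such that
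\begin{equation}\label{eq:test}
E(C)=\{u\in D\mid\theta_{d_j}(u)=0,\ j=1,\dots,m\}.
\end{equation}
\end{proposition}

\begin{proof}
If $d$ is a descent direction at $u$, then $f(u)-f(u+td)\in C$ for small $t>0$, so $u\notin E(C)$. Conversely, if $f(u)-f(x)\in C$ with $x\in D$, then $x\ne u$, and \eqref{eq:U} applied to $(u,u,x)$ shows that $x-u$ is a descent direction at $u$. By Lemma~\ref{lem:cells}(b), all points of a cell have the same descent directions. Hence $E(C)$ is a union of cells. Choose one descent direction for each cell contained in $D\setminus E(C)$. Since $\theta_d(u)>0$ means that $d$ is a descent direction at $u$, these vectors satisfy \eqref{eq:test}.
\end{proof}

For a continuous linear objective $M$ and a polyhedral cone $K$ that is not a subspace, \cite[Theorem~3.1]{Luan19} represents $E$ as the union of the solution sets of the problems $\min\{\langle y^*,Mx\rangle\mid x\in D\}$, with $y^*$ in the relative interior of the dual cone. Every formula of this kind fails already for a two-dimensional cone in Hilbert space.

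\begin{example}\label{ex:weights}
Let $X=\ell^2\times\R^2$ and $Y=\ell^2$. Define
\[
M(\xi,s,t)=\Big(\frac{\xi_1+s}{1},\ \frac{\xi_2+t}{2},\ \frac{\xi_3+s}{3},\ \frac{\xi_4+t}{4},\ \dots\Big).
\]
This operator is continuous. It is injective, because $(s,t,s,t,\dots)\in\ell^2$ only if $s=t=0$. The cone $K=M(\{0\}\times\R^2_+)$ is closed, pointed and generalized polyhedral. Take
\[
D=\ell^2\times\{(s,t)\in\R^2_+\mid 2s+t\ge3,\ s+2t\ge3\}.
\]
By injectivity, $E=\ell^2\times\big([(0,3),(1,1)]\cup[(1,1),(3,0)]\big)$. If $y^*\in Y^*$ and $\langle y^*,M\,\cdot\,\rangle$ is bounded below on $D$, then $y^*$ vanishes on the dense subspace $M(\ell^2\times\{0\})$. So no nonzero weight $y^*$ gives a solvable scalar problem.
\end{example}

A scalarization formula for arbitrary cones does hold if the weights are taken in $X^*$.

\begin{theorem}\label{thm:scalar}
Let $f$ be the restriction to $D$ of a linear mapping $M:X\to Y$, and let $C$ be any strict convex cone. With $d_1,\dots,d_m$ as in Proposition~\ref{prop:test}, define the convex cone $\Lambda=\{x^*\in X^*\mid\langle x^*,d_j\rangle<0,\ j=1,\dots,m\}$. Then
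\[
E(C)=\bigcup_{x^*\in\Lambda}{\rm argmin}\{\langle x^*,x\rangle\mid x\in D\}.
\]
\end{theorem}

\begin{proof}
The mapping $f$ is $C$-unimodal by Proposition~\ref{prop:classes}(a) with $K=\{0\}$. If $m=0$, both sides equal $D$, so let $m\ge1$. If $u$ minimizes some $x^*\in\Lambda$ on $D$, then no $d_j$ is feasible at $u$, and $u\in E(C)$ by \eqref{eq:test}.

Conversely, let $u\in E(C)$. The feasible directions at $u$ form the closed convex cone
\[
F=\{d\in L_0\mid\langle x_i^*,d\rangle\le0\text{ whenever }\langle x_i^*,u\rangle=\alpha_i\}.
\]
The compact convex set $Q={\rm conv}\{d_1,\dots,d_m\}$ satisfies $-M(Q)\subset C$, so $Q\cap F=\emptyset$. In a locally convex space, a compact convex set and a disjoint closed convex set are strongly separated \cite[Theorem~3.4(b)]{Rudin}. Thus $\max_Qx^*<\inf_Fx^*$ for some $x^*\in X^*$. The infimum is $0$, since $F$ is a cone. Hence $x^*\in\Lambda$, and $u$ minimizes $x^*$ on $D\subset u+F$.
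\end{proof}

We return to unimodal objectives and prove the first half of the ABB theorem.

\begin{theorem}\label{thm:structure}
Let $C$ be a strict convex cone and let $f$ be $C$-unimodal. Then $E(C)$ is a finite union of generalized polyhedral convex sets. If $f$ is linear, these can be taken to be faces of $D$.
\end{theorem}

\begin{proof}
By \eqref{eq:test} and Proposition~\ref{prop:cont}, $E(C)$ is closed. Being a union of cells, it is the union of their closures, and Lemma~\ref{lem:cells}(a) applies. For linear $f$ take $k=1$ and $P_1=X$. Then the sets \eqref{eq:closure} are faces of $D$.
\end{proof}

The second half of the ABB theorem will follow from a positive answer to a stronger question. \textit{Can one assign to each feasible point, continuously, a solution that equals or dominates it?} The following is our main result.

\begin{theorem}\label{thm:main}
Let $C$ be a strict convex cone and let $f$ be $C$-unimodal. The following are equivalent:
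\begin{description}
\item{\rm(a)} $E(C)\ne\emptyset$;
\item{\rm(b)} $\theta_d(x)<\infty$ for all $x\in D$ and $d\in L_0$;
\item{\rm(c)} there is a continuous mapping $r:D\to E(C)$ such that $r(u)=u$ for $u\in E(C)$ and $f(x)-f(r(x))\in C$ for $x\in D\setminus E(C)$.
\end{description}
If they hold, then $E(C)$ is contractible. It is also connected by line segments: any two of its points are joined by a polygonal path in $E(C)$ with finitely many segments.
\end{theorem}

\begin{proof}
The implication (c) $\Rightarrow$ (a) is clear.

\medskip
(a) $\Rightarrow$ (b). Suppose $\theta_d(x)=\infty$, and take any $u\in D$. Since $x+\R_+d\subset D$, formula \eqref{eq:D} gives $u+\R_+d\subset D$. The mappings $s\mapsto f(x+sd)$ and $s\mapsto f(u+sd)$ are affine for large $s$. Their difference is bounded, by Lemma~\ref{lem:cells}(c) applied to the affine hull of $\{x,u,x+d\}$. So their final slopes agree, and $I_d(u)$ contains all large $s$. By Lemma~\ref{lem:line} it contains $0$, whence $u\notin E(C)$. Thus $E(C)=\emptyset$.

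\medskip
(b) $\Rightarrow$ (c). Take $d_1,\dots,d_m$ from Proposition~\ref{prop:test}. If $m=0$, let $r$ be the identity. Otherwise put
\[
V={\rm span}\{d_1,\dots,d_m\},\qquad B={\rm conv}(B_{d_1}\cup\dots\cup B_{d_m}),
\]
and fix a norm on $V$ with $\|d_j\|\le1$ for all $j$. The set $B$ is a polytope contained in $C$. Extend the directions periodically by $d_{n+m}=d_n$. For $x\in D$ define $\Phi_0(x)=x$ and
\[
t_n(x)=\theta_{d_n}(\Phi_{n-1}(x)),\qquad\Phi_n(x)=\Phi_{n-1}(x)+t_n(x)d_n,\qquad\Theta(x)=\sum_{n=1}^\infty t_n(x).
\]
By (b), Lemma~\ref{lem:line} and Proposition~\ref{prop:cont}, the mappings $t_n:D\to\R_+$ and $\Phi_n:D\to D$ are well defined and continuous. By \eqref{eq:test}, $\Theta(x)=0$ if and only if $x\in E(C)$. By induction, $t_n(x)$ and $a(\Phi_n(x))$ depend only on $a(x)$, and hence so does $\Theta(x)$.

Let $0<s<\Theta(x)$. Stop the process, possibly in the middle of a step, when the step lengths add up to $s$. Summing \eqref{eq:step} over the steps taken, we obtain a point $z$ with
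\begin{equation}\label{eq:path}
z\in D\cap(x+V),\qquad\|z-x\|\le s,\qquad f(x)-f(z)\in sB.
\end{equation}

\medskip
{\it Step 1: $\Theta(x)<\infty$ for every $x\in D$.} Otherwise, for each integer $n\ge1$ there is $z_n$ satisfying \eqref{eq:path} with $s=n$. Along a subsequence,
\[
w_n:=\frac{z_n-x}{n}\to w\in V,\qquad\frac{f(x)-f(z_n)}{n}\to c\in B.
\]
For $0\le s\le n$ we have $x+sw_n\in[x,z_n]\subset D$. Hence $x+\R_+w\subset D$. As $f$ is Lipschitz on $D\cap(x+V)$, we have $(f(z_n)-f(x+nw))/n\to0$. Therefore $(f(x)-f(x+nw))/n\to c$ along the subsequence. So the final slope of $s\mapsto f(x+sw)$ is $-c$, where $c\in C$. This gives $\theta_w(x)=\infty$, contrary to (b).

\medskip
{\it Step 2: if $u\in E(C)$, then $\Theta(x)\to0$ as $x\to u$ in $D$.} Since $a(L)$ is finite-dimensional, there is a finite-dimensional affine subspace $Z\subset L$ with $a(Z)=a(L)$ and $Z+V=Z$.

We first prove the assertion for $u\in E(C)\cap Z$ and $x\in D\cap Z$, where sequences suffice. If it fails, there are $s>0$ and $x_n\to u$ in $D\cap Z$ with $\Theta(x_n)>s$. By \eqref{eq:path}, there are $z_n\in D\cap Z$ with $\|z_n-x_n\|\le s$ and $f(x_n)-f(z_n)\in sB$. A subsequence of $(z_n)$ converges to some $z\in D\cap Z$. By Lemma~\ref{lem:cells}(c) and the compactness of $B$, we get $f(u)-f(z)\in sB\subset C$. This contradicts $u\in E(C)$.

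In general, choose an affine right inverse $\rho:a(L)\to Z$ of $a|_Z$, and put $\pi=\rho\circ a:L\to Z$. This mapping is continuous and satisfies $a(\pi(x))=a(x)$. So it maps $D$ into $D\cap Z$ and $E(C)$ into $E(C)\cap Z$, and $\Theta\circ\pi=\Theta$ on $D$. The assertion follows.

\medskip
{\it Step 3: construction of $r$.} By Step~1, the series $\sum_nt_n(x)d_n$ converges in $V$. Thus $r(x):=\lim_n\Phi_n(x)$ exists, lies in $D\cap(x+V)$, and satisfies
\begin{equation}\label{eq:tail}
\|r(x)-x\|\le\Theta(x).
\end{equation}
For $1\le j\le m$, Proposition~\ref{prop:cont} gives
\[
\theta_{d_j}(r(x))=\lim_{n\to\infty}\theta_{d_j}(\Phi_{nm+j-1}(x))=\lim_{n\to\infty}t_{nm+j}(x)=0.
\]
Hence $r(x)\in E(C)$ by \eqref{eq:test}. If $x\in E(C)$, then $r(x)=x$. If not, then $\Theta(x)>0$. Passing to the limit in $f(x)-f(\Phi_n(x))\in(t_1(x)+\dots+t_n(x))B$, with the help of Lemma~\ref{lem:cells}(c), we get $f(x)-f(r(x))\in\Theta(x)B\subset C$.

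\medskip
{\it Step 4: continuity of $r$.} Fix $x\in D$ and $\varepsilon>0$. By Step~2, $\Theta<\varepsilon$ on some open neighborhood $U$ of $r(x)$ in $D$. Choose a multiple $n$ of $m$ with $\Phi_n(x)\in U$. For all $x'$ in a neighborhood of $x$,
\[
\Phi_n(x')\in U\qquad\text{and}\qquad\sum_{i=1}^n|t_i(x')-t_i(x)|<\varepsilon.
\]
By periodicity, $r\circ\Phi_n=r$. So \eqref{eq:tail} gives $\|r(x')-\Phi_n(x')\|<\varepsilon$ for these $x'$, including $x'=x$. Therefore
\[
\big\|(r(x')-x')-(r(x)-x)\big\|<3\varepsilon.
\]
Thus $x\mapsto r(x)-x$ is continuous from $D$ to $V$. As $V$ is finite-dimensional, $r$ is continuous from $D$ to $X$. This proves (c).

\medskip
Assume now that (a)--(c) hold, and fix $u_0\in E(C)$. The homotopy $(u,t)\mapsto r((1-t)u+tu_0)$ contracts $E(C)$ to $u_0$ within $E(C)$. In particular, $E(C)$ is connected. By Theorem~\ref{thm:structure}, it is a finite union of closed convex sets. The set of points reachable from $u_0$ by polygonal paths in $E(C)$ is the union of some of these sets, and its complement in $E(C)$ is the union of the others. Both are closed, so the complement is empty.
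\end{proof}

We now state what these theorems say about (VP).

\begin{corollary}\label{cor:ABB}
Let $K$ be any convex cone containing $0$. If $f$ is $K$-unimodal, then $E$ is a finite union of generalized polyhedral convex sets. If $E\ne\emptyset$, it is a retract of $D$, contractible, and connected by line segments. The same conclusions hold for both $E$ and $E^w$ in each of the following cases:
\begin{description}
\item{\rm(a)} $Y$ is a topological vector space, $K\ne Y$, and $f$ is $K$-convex (for instance, linear);
\item{\rm(b)} $Y=\R^q$, $K=\R^q_+$, and the components of $f$ are semistrictly quasiconvex.
\end{description}
\end{corollary}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:classes}(b) and Theorems~\ref{thm:structure} and~\ref{thm:main}. In case (a), $f$ is both $K$-unimodal and $({\rm int}K)$-unimodal by Proposition~\ref{prop:classes}(a). In case (b), each component is $\R_+$-unimodal and $(0,\infty)$-unimodal by parts (d) and (b) of that proposition, and part (c) applies.
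\end{proof}

For polyhedral $K$, case (a) recovers \cite[Theorems~3.2--3.4]{Luan19} and \cite[Theorem~1]{Luan18}.

\begin{remark}
Because cones with empty interior are allowed, a parametric version follows at once. Let $A:X\to W$ be a linear mapping into a vector space, let $C$ be a strict convex cone, and let $E_w$ be the solution set relative to $C$ on $D_w=\{x\in D\mid Ax=w\}$. Assume \eqref{eq:U} only when $Ax=Az$. Then $(f,A)$ is $(C\times\{0\})$-unimodal, and its solution set is $\bigcup_wE_w$. This set is therefore a finite union of generalized polyhedral convex sets. If one $E_w$ is nonempty, a single continuous mapping $r$ on $D$ retracts every $D_w$ onto $E_w$.
\end{remark}

\begin{remark}
Convexity of the cone cannot be dropped. Let $f$ be the identity on the triangle with vertices $(0,0)$, $(2,1)$, $(3,3)$, and let $C$ be the union of the two open positive half-axes. Then $E(C)=\{(0,0),(3,3)\}$.
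\end{remark}

\section{Necessity of Unimodality}

A $K$-convex problem remains convex when one adds linear constraints or a linear criterion. For a nonempty generalized polyhedral convex set $D'\subset D$ and $x^*\in X^*$, consider
\[
{\rm(VP)}_{D',x^*}\qquad{\rm min}_{K\times\R_+}\big\{\big(f(x),\langle x^*,x\rangle\big)\mid x\in D'\big\}.
\]
For $D'=D$ and $x^*=0$ its efficient solution set is $E$. \textit{For which piecewise linear mappings does the ABB theorem hold for all these problems?} For closed cones the answer is complete. The empty set counts as connected by line segments.

\begin{theorem}\label{thm:converse}
Suppose that $K$ meets every finite-dimensional subspace of $Y$ in a closed set, as does any closed cone in a Hausdorff topological vector space. For a piecewise linear mapping $f:D\to Y$, the following are equivalent:
\begin{description}
\item{\rm(a)} $f$ is $K$-unimodal;
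\item{\rm(b)} for all $D'$ and $x^*$, the efficient solution set of ${\rm(VP)}_{D',x^*}$ is a finite union of generalized polyhedral convex sets and is connected by line segments;
\item{\rm(c)} for every closed segment $D'\subset D$ and every $x^*$, that set is closed and connected.
\end{description}
\end{theorem}

\begin{proof}
Under (a), the mapping $(f,x^*)$ is $(K\times\R_+)$-unimodal on $D'$ by Proposition~\ref{prop:classes}, so Corollary~\ref{cor:ABB} gives (b). A closed segment is a generalized polyhedral convex set, so (b) implies (c).

Assume (c). Let $x,z\in D$ be distinct, and let $y\in[x,z)$ satisfy $f(y)-f(z)\in K$. We parametrize the segment from $z$ to $x$ and put
\[
g(t)=f(z+t(x-z)),\qquad\Gamma=\{(s,t)\mid0\le s<t\le1,\ g(t)-g(s)\in K\}.
\]
The choice of $y$ shows that $\Gamma\ne\emptyset$. Take $0=\beta_0<\dots<\beta_q=1$ such that $g$ is affine on $[\beta_{j-1},\beta_j]$, with slope $v_j$. Then $v_q=-f'(x;z-x)$, and we must prove that $v_q\in K$.

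Choose $x^*\in X^*$ with $\langle x^*,x-z\rangle=1$. Given $(s,t)\in\Gamma$, let $D'$ be the subsegment with parameters in $[s,1]$. Since $\ell(K\times\R_+)=\ell(K)\times\{0\}$, a parameter $t'\in[s,1]$ is inefficient for ${\rm(VP)}_{D',x^*}$ exactly when $(s',t')\in\Gamma$ for some $s'\in[s,t')$. So $s$ is efficient and $t$ is not. By (c), the efficient parameters form an interval $[s,e]$ with $e<t$. Thus for every $(s,t)\in\Gamma$ there is $e\in[s,t)$ such that
\begin{equation}\label{eq:prop}
\text{for each }t'\in(e,1]\text{ there is }s'\in[s,t')\text{ with }(s',t')\in\Gamma.
\end{equation}

\medskip
{\it Claim. If $1\le j<q$ and a sequence $(s_n,t_n)\in\Gamma$ converges to $(\beta_j,\beta_j)$, then $v_{j+1}\in K$.}

We may assume that $\beta_{j-1}<s_n<t_n<\beta_{j+1}$. By \eqref{eq:prop}, there is $s_n'\in[s_n,\beta_{j+1})$ with $(s_n',\beta_{j+1})\in\Gamma$. If $s_n'\ge\beta_j$ for some $n$, then $v_{j+1}\in K$ at once. Otherwise $s_n'\to\beta_j$ and
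\[
(\beta_j-s_n')v_j+(\beta_{j+1}-\beta_j)v_{j+1}\in K.
\]
Since $K\cap{\rm span}\{v_j,v_{j+1}\}$ is closed, the claim follows.

\medskip
Suppose that $v_q\notin K$. If $v_j\in K$ with $j<q$, then $(\beta_j-1/n,\beta_j)\in\Gamma$ for large $n$, and the claim gives $v_{j+1}\in K$. Hence none of $v_1,\dots,v_q$ belongs to $K$. Consequently, every $(s,t)\in\Gamma$ satisfies $s<\beta_j<t$ for some $1\le j<q$. Using the claim again, we find that
\[
\delta:=\inf\{t-s\mid(s,t)\in\Gamma\}>0.
\]
So $\Gamma=\{(s,t)\in[0,1]^2\mid t-s\ge\delta,\ g(t)-g(s)\in K\}$ is compact, and some $(s,t)\in\Gamma$ has $t-s=\delta$. Applying \eqref{eq:prop} with $t'\in(e,t)$ gives $(s',t')\in\Gamma$ with $t'-s'<\delta$, a contradiction. Hence $v_q\in K$, and (a) holds.
\end{proof}

\begin{remark}
The additional criterion is essential in Theorem~\ref{thm:converse}. For $K=\R_+$, the function $f(x)=\min\{x,0\}$ has a closed convex set of minimizers on every closed interval, but it is not $K$-unimodal. The bicriteria problem with objectives $f(x)$ and $-x$ on $[-1,1]$ has the efficient solution set $[-1,0)\cup\{1\}$.
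\end{remark}

\end{document}
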